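Claude

*Autonomous unpublished manuscript*

*Research Article*

# Asymptotically Sharp Bounds on the Order of Convergence of First-Order Methods for Smooth Strongly Convex Optimization

The highest R-order per evaluation that a method using gradients and function values can guarantee on smooth strongly convex functions of $n$ variables is shown to be $1+(\log n-\log\log n+o(1))/n$ as $n\to\infty$. The upper bound allows unlimited memory and randomization, and it holds almost surely for one fixed distribution of analytic functions. For $n\ge50$ and in the limit of high accuracy, no method can guarantee to save more than the fraction $7/\sqrt n$ of the evaluations needed at the classical secant order. A new method, which applies a modified secant condition to old points, saves a fraction asymptotic to $\sqrt{2/(n\log_2n)}$. If the Hessian is only Lipschitz continuous, no deterministic method guarantees more than the secant order of dimension $n-1$.

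## 1. Introduction

This paper concerns the problem

$$\min\{f(x)\mid x\in\mathbf R^n\},\qquad n\ge2,\tag{1.1}$$

where $f$ is smooth and strongly convex, with gradient $g$, Hessian $G$ and minimizer $x^*$. A first-order method generates points by

$$x_{k+1}=\Phi_k(x_0,f_0,g_0,\ldots,x_k,f_k,g_k),\tag{1.2}$$

where $f_k=f(x_k)$, $g_k=g(x_k)$, and the $\Phi_k$ are arbitrary Borel maps. In a randomized method they also depend on a random seed. Every evaluated point counts as an iterate, including the trial points of a line search. Conjugate gradient, quasi-Newton and finite-difference Newton methods all have this form.

Classical methods learn curvature from gradient differences alone. Zhang, Deng and Chen [1] and Wei, Li and Qi [2] modified the secant condition so that it uses function values too. These conditions were carried over to the Dai–Liao conjugate gradient method [3] in [4, 5]. Zhang, Xiao and Wei [6] constructed two three-term methods, one from the ordinary condition and one from a modified condition. They argued that the modified condition should be superior in theory, but they reported no clear advantage for it in their experiments. This raises the question of how fast any method (1.2) can converge, and how much function values can contribute.

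In one variable, Brent, Winograd and Wolfe [7] proved that a root-finding method with one evaluation per step cannot have order above two, whatever its memory. In several variables the benchmark is the secant method [8]. For real $\nu\ge0$, let $\tau(\nu)$ be the root $t>1$ of

$$t^\nu(t-1)=1.\tag{1.3}$$

This root decreases as $\nu$ increases. The secant method has order at least $\tau(n)$ when its points stay in general position [9]. Related results for stabilized secant and quasi-Newton methods are in [10, 11], and Brent [12] compared the efficiencies of many such schemes. Woźniakowski [13] studied maximal orders of stationary iterations with a fixed finite memory. Recent work on orders of convergence concerns particular methods, such as BFGS and its variants [14, 15]. The effect of function values on global complexity for nonconvex functions of one variable was determined in [16]. We know of no earlier upper bound on the order that covers all methods (1.2) and tends to one as $n$ grows.

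Let $\rho_n$ be the best order that can be guaranteed on smooth strongly convex functions, as defined in Section 2. We prove that

$$1\le\rho_n^{\,n-1}(\rho_n-1)\le2\qquad(n\ge2),\tag{1.4}$$

and that

$$\tau(n-d_n)\le\rho_n\le\tau(n-7\sqrt n)\qquad(n\ge50),\tag{1.5}$$

where $d_n\sim\sqrt{2n/\log_2n}$. The secant order is therefore not optimal, but it is asymptotically optimal. Function values, memory and randomization together are worth the removal of $n^{1/2+o(1)}$ of the $n$ variables. If the Hessian is only Lipschitz continuous, a deterministic method gains at most one variable.

Section 2 gives the assumptions and recalls the two secant conditions. Section 3 presents the method that yields the lower bounds. Sections 4 and 5 prove the upper bounds. The last section compares the orders and states what remains open.

## 2. Secant Conditions and Orders of Convergence

We use the Euclidean norm, the induced operator norms, and the Frobenius norm $\|\cdot\|_F$. We write $\|h\|_{C^j}$ for the largest supremum over $\mathbf R^n$ of the norms of the derivatives of $h$ of orders $0,\dots,j$. A *double zero* of $h$ is a point where $h$ and $\nabla h$ both vanish.

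*Assumption 2.1.* The Hessian of $f$ is Lipschitz continuous, and $\mu I\preceq G(x)\preceq LI$ on $\mathbf R^n$ for some $0<\mu\le L$.

*Assumption 2.2.* The function $f$ is four times continuously differentiable near $x^*$.

A method has *order at least $t$* on $f$ if, for every $t'\in(1,t)$,

$$\min_{i\le k}\|x_i-x^*\|\le\exp(-(t')^k)\quad\text{for all large }k.\tag{2.1}$$

For a randomized method this must hold almost surely. At order $t$, accuracy $\epsilon$ costs asymptotically $\log\log(1/\epsilon)/\log t$ evaluations.

We define $\rho_n$ as the supremum of the numbers $t$ such that some method, possibly randomized, has order at least $t$ on every $f$ satisfying Assumptions 2.1 and 2.2. The same supremum over methods that do not use function values is $\rho_n^{g}$. The supremum over deterministic methods under Assumption 2.1 alone is $\rho_n^{\rm Lip}$.

### 2.1. The Ordinary Secant Condition

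For two distinct points $x,x'$, put $s=x-x'$ and $y=g(x)-g(x')$. Assumption 2.1 gives

$$G(x)s=y+O(\|s\|^2).\tag{2.2}$$

After normalization, these are $n$ equations for $G(x)$ with error $O(\|s\|)$.

### 2.2. The Modified Secant Condition

The conditions in [1, 2] use the scalar

$$\lambda=\frac{2[f(x')-f(x)]+(g(x)+g(x'))^Ts}{\|s\|^2}.\tag{2.3}$$

Wei, Li and Qi add $\lambda s$ to $y$, while Zhang, Deng and Chen add $3\lambda s$. We need the following estimate from [1]. Under Assumption 2.2, for $x,x'$ near $x^*$,

$$s^TG(x)s=s^Ty+3\lambda\|s\|^2+O(\|s\|^4).\tag{2.4}$$

Indeed, for $\varphi(\theta)=f(x-\theta s)$, the first two terms on the right equal $6[\varphi(1)-\varphi(0)]-4\varphi'(0)-2\varphi'(1)$. This expression is $\varphi''(0)$ for every cubic polynomial $\varphi$, so Taylor's theorem gives (2.4).

After normalization, (2.4) is a single equation with error $O(\|s\|^2)$.

## 3. A Multipoint Modified Secant Method

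The methods in [1, 2, 4–6] apply the modified condition to the latest step. We apply it instead to points so old that (2.2) is no longer accurate enough. Ordinary secant equations in $n-d$ independent directions leave $d(d+1)/2$ entries of a symmetric matrix undetermined. These entries can be recovered from (2.4) at the same number of older points.

Fix an integer $0\le d<n$ and a number $t$ such that

$$m=n-d,\quad q=\frac{d(d+1)}2,\quad M=m+q,\quad 1<t<\tau(m),\quad t^q\le2.\tag{3.1}$$

For vectors $u_1,\dots,u_M$, consider the linear map on symmetric matrices

$$\mathcal A_uE=(Eu_1,\dots,Eu_m,\ u_{m+1}^TEu_{m+1},\dots,u_M^TEu_M).$$

It is injective when $u_1,\dots,u_m$ are the coordinate vectors $e_1,\dots,e_m$ and the other vectors are $e_a+e_b$, $m<a\le b\le n$. Injectivity is equivalent to the nonvanishing of a polynomial in $u$, and it is unaffected by rescaling the vectors. It therefore holds for almost every $M$-tuple of unit vectors and all its cyclic shifts.

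We can thus fix an $M$-periodic sequence of unit vectors $v_k$ and constants $\gamma>0$, $0<\theta\le1/4$ such that, for every $k$,

$$\|\mathcal A_uE\|\ge\gamma\|E\|\quad\text{whenever }\|u_j-v_{k-j}\|\le4\theta\ \ (1\le j\le M).\tag{3.2}$$

At iteration $k$, let $s_j,y_j,\lambda_j$ be the quantities of Section 2 for $x=x_k$ and $x'=x_{k-j}$. Let $B_k$ be the symmetric matrix that minimizes

$$\sum_{j=1}^m\frac{\|Bs_j-y_j\|^2}{\|s_j\|^2}+\sum_{j=m+1}^M\left(\frac{s_j^TBs_j-s_j^Ty_j}{\|s_j\|^2}-3\lambda_j\right)^2.\tag{3.3}$$

As is customary for secant methods, we force general position by small displacements. The index $k$ in the algorithm is reset at each restart.

*Algorithm 3.1.*

*Step 1.* Choose $w\in\mathbf R^n$ and set $r=1/2$.

*Step 2.* Put $r_i=r^{t^i}$ for $i\ge0$. Update $w$ by steepest descent with steplengths $1,1/2,1/3,\dots$ until $\|g(w)\|\le r_M^2$. Set $c_0=\dots=c_M=w$ and $k=0$.

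*Step 3.* Evaluate at $x_k=c_k-r_kv_k$. If $\|g_k\|>\sqrt{r_k}$, go to Step 6.

*Step 4.* If $k\ge M$, compute $B_k$ and $c_{k+1}=x_k-B_k^{-1}g_k$. If either is not uniquely defined, go to Step 6.

*Step 5.* Increase $k$ by one and go to Step 3.

*Step 6.* Halve $r$ and go to Step 2.

Step 2 terminates under Assumption 2.1. For $i\ge L$, its $i$th step multiplies the distance to $x^*$ by at most $1-\mu/i$.

In the next two lemmas, Assumption 2.1 holds, and Assumption 2.2 holds if $d>0$. Constants $C$ are independent of $k$ and $r$.

**Lemma 3.2.** *Let $r$ be sufficiently small and $k\ge M$. If*

$$\|c_i-x^*\|\le\theta r_i\qquad(0\le i\le k),\tag{3.4}$$

*then $B_k$ is uniquely defined and $\|B_k-G(x_k)\|\le Cr_{k-m}$.*

*Proof.* We have $\|x_i-x^*\|\le2r_i$ for $i\le k$, and

$$s_j=r_{k-j}v_{k-j}+(x_k-x^*)-(c_{k-j}-x^*).$$

Since $r_k/r_{k-j}\le r^{t-1}$, it follows that $\|s_j/r_{k-j}-v_{k-j}\|\le2\theta$ for small $r$. Hence $0<\|s_j\|\le2r_{k-j}$, and (3.2) applies to $u_j=s_j/\|s_j\|$. In particular, (3.3) has a unique minimizer.

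By (2.2) and (2.4), the square root of (3.3) at $B=G(x_k)$ is at most $C(r_{k-m}+r_{k-M}^2)$. The condition $t^q\le2$ gives $r_{k-M}^2\le r_{k-m}$. The residual at $B_k$ is no larger, so $\|\mathcal A_u(B_k-G(x_k))\|\le Cr_{k-m}$. Now apply (3.2). □

**Lemma 3.3.** *If Step 2 is entered with sufficiently small $r$, then Step 6 is never reached again.*

*Proof.* We prove (3.4) by induction. For $i\le M$ it follows from $\|w-x^*\|\le r_M^2/\mu$. Suppose it holds up to $k$. Then $\|g_k\|\le2Lr_k\le\sqrt{r_k}$, so the test in Step 3 is passed.

If $k\ge M$, Lemma 3.2 gives $B_k\succeq(\mu/2)I$. Since $g_k=G(x_k)(x_k-x^*)+O(r_k^2)$,

$$\|c_{k+1}-x^*\|\le Cr_kr_{k-m}=Cr_{k+1}\,r_k^{\,1+t^{-m}-t}.$$

The last exponent is positive because $t<\tau(m)$. The right side is therefore at most $\theta r_{k+1}$ for small $r$, uniformly in $k$. □

Define

$$d_n=\max\{d\in\{0,\dots,n-1\}\mid\tau(n-d)^{d(d+1)/2}\le2\}.\tag{3.5}$$

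Then $d_n\ge1$, because $\tau(n-1)<2$.

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, Algorithm 3.1 with parameters (3.1) has order at least $t$ from every starting point. For $d=0$ it needs neither Assumption 2.2 nor function values. Consequently,*

$$\rho_n\ge\tau(n-d_n)\ge\tau(n-1),\qquad\rho_n^g\ge\tau(n),\qquad\rho_n^{\rm Lip}\ge\tau(n).$$

*Proof.* By Lemma 3.3 there are finitely many restarts. After the last one, the test in Step 3 gives $\|x_k-x^*\|\le r^{t^k/2}/\mu$ for all $k$. Finitely many earlier evaluations do not affect the order. Finally, take $d=d_n$ or $d=0$, and let $t$ increase to $\tau(n-d)$. □

The case $d=0$ only recovers the classical secant order.

## 4. An Upper Bound for Functions with Lipschitz Hessian

As in [7], we construct a difficult function by successive corrections that preserve all earlier answers. Hiding information in directions orthogonal to the evaluated points is the device of Nemirovsky and Yudin [17]. In fixed dimension those directions are soon exhausted, so we use hyperplanes through a moving window of points.

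**Lemma 4.1.** *Let $F$ and $F+\theta h$ be twice continuously differentiable, with minimizers $x$ and $x'$. Suppose that the Hessian of $F+\theta h$ is everywhere within $1/12$ of $I$, and that $\|\nabla h(x)-v\|\le1/12$ for a unit vector $v$. Then $x-x'=\theta w$ with $\|w-v\|\le1/4$.*

*Proof.* Let $\bar G$ be the mean Hessian of $F+\theta h$ between $x'$ and $x$. Then $\bar G(x-x')=\theta\nabla h(x)$. For $w=\bar G^{-1}\nabla h(x)$,

$$\|w-v\|\le\|\bar G^{-1}\|\big(\|\nabla h(x)-v\|+\|I-\bar G\|\big)\le2/11.\qquad\square$$

**Theorem 4.2.** *Let $t>\tau(n-1)$ and $0<\varepsilon\le1/12$. For every deterministic method (1.2), there are $a>0$ and $f\in C^3$ with $\|f-\frac12\|\cdot-x_0\|^2\|_{C^3}\le\varepsilon$ such that*

$$\|x_k-x^*\|\ge\tfrac12\exp(-at^k)\qquad(k\ge0).$$

*Consequently, $\tau(n)\le\rho_n^{\rm Lip}\le\tau(n-1)$.*

*Proof.* Put $r_k=\exp(-at^k)$ for all integers $k$. Take $a$ large enough that $r_{k+1}\le r_k/24$ for $k\ge0$. Fix a smooth function $\chi$ that equals one near the origin and vanishes for $\|x\|\ge1/4$.

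We construct $F_k=F_{k-1}+h_k$, starting from $F_{-1}(x)=\frac12\|x-x_0\|^2$. The minimizer of $F_k$ is denoted by $z_k$. The evaluation at $x_k$ is answered with $F_k(x_k)$ and $\nabla F_k(x_k)$.

Once $x_k$ is known, write $z=z_{k-1}$. Choose a unit vector $v_k$ such that $\ell_k(x)=v_k^T(x-x_k)$ vanishes at all points $x_i$ with $k-n<i\le k$. Choose its sign so that $\ell_k(z)\ge0$. If $\ell_k(z)\ge r_k$, set $h_k=0$. Otherwise set

$$h_k(x)=-r_k\,\ell_k(x)\,\frac{\ell_{k-1}(x)}{\ell_{k-1}(z)}\,\chi\!\left(\frac{x-z}{r_{k-n}}\right),\tag{4.1}$$

omitting the factor $\ell_{k-1}(x)/\ell_{k-1}(z)$ when $k=0$.

We show by induction that

$$\|h_k\|_{C^3}\le\varepsilon2^{-k-1},\qquad\|z_k-z_{k-1}\|\le2r_k,\qquad\ell_k(z_k)\ge\tfrac34r_k.\tag{4.2}$$

Since $2\sum_{j>i}r_j\le r_i/4$, these inequalities up to index $l$ imply

$$\|z_l-x_i\|\ge\ell_i(z_l)\ge r_i/2\qquad(0\le i\le l).\tag{4.3}$$

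If $h_k=0$, then (4.2) is immediate. Otherwise put $R=r_{k-n}$. On the support of (4.1), $|\ell_k|\le2R$. By (4.3), the factor $\ell_{k-1}/\ell_{k-1}(z)$ is bounded there by $3R/r_{k-1}$, and its gradient by $2/r_{k-1}$. The derivatives of order $j\le3$ of $h_k$ are thus bounded by $Cr_kR^{2-j}/r_{k-1}$, where $C$ depends only on $\chi$. Hence

$$\|h_k\|_{C^3}\le\frac{Cr_k}{r_{k-1}r_{k-n}}=C\exp\big(-at^k(1-t^{-1}-t^{-n})\big).$$

We have $1-t^{-1}-t^{-n}>0$ because $t>\tau(n-1)$. The first inequality in (4.2) follows for large $a$, uniformly in $k$.

Next, $\|\nabla h_k(z)/r_k+v_k\|$ is zero for $k=0$ and at most $2r_k/r_{k-1}\le1/12$ otherwise. Lemma 4.1 gives $z_k-z=r_kw$ with $\|w-v_k\|\le1/4$. This proves the other two inequalities.

Every earlier point is a double zero of $h_k$. For $k-n<i<k$, both affine factors in (4.1) vanish at $x_i$. For $i\le k-n$, the point $x_i$ is outside the support by (4.3).

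By (4.2), the series $\sum h_k$ converges in $C^3$. The limit $f$ of the $F_k$ agrees with all the answers, so the method generates the same points on $f$. Moreover, $z_l\to x^*$, and (4.3) gives the stated bound. □

## 5. Upper Bounds for Analytic Functions

Cutoff functions are now unavailable, so the old points must be handled by polynomial factors. We also choose the function independently of the method. Let

$$f(x)=\tfrac12\|x\|^2+\sum_{\alpha\in\mathbf N_0^n}\xi_\alpha\psi_\alpha(x),\qquad\psi_\alpha(x)=b\,e^{-|\alpha|^2}x^\alpha e^{-x^Tx},\tag{5.1}$$

where the $\xi_\alpha$ are independent standard normal variables and $b>0$.

For each $j$, the $C^j$ norm of $x^\alpha e^{-x^Tx}$ is at most $\exp(C_j(|\alpha|+1)\log(|\alpha|+2))$. A bound of the same form holds on each ball of $\mathbf C^n$. Thus, almost surely, $f$ is entire and the series has bounded derivatives of every order on $\mathbf R^n$.

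Let $\Omega$ and $\Omega'$ be the events that the series has $C^2$ norm at most $1/12$ and $1/6$, respectively. Fix $b$ so small that $\Pr(\Omega)>0$. By Markov's inequality, this probability tends to one as $b\to0$. On $\Omega$, Assumptions 2.1 and 2.2 hold almost surely and $\|x^*\|\le1/12$.

For a finite sum $h=\sum c_\alpha\psi_\alpha$, write $\|h\|_{\mathcal H}^2=\sum c_\alpha^2$. For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. If $\deg P\le2k+2$ and $h=Pe^{-x^Tx}$, then

$$\max\{\|h\|_{\mathcal H},\|h\|_{C^2}\}\le e^{C(k+1)^2}|P|_1.\tag{5.2}$$

In this section, constants $C$ depend only on $n$ and $b$.

We use a standard property of Gaussian measures under adaptive observations (see [18]). Fix $k$, and condition on the seed and on all $\xi_\alpha$ with $|\alpha|>2k+2$. The answer at a known point is then an affine function of a finite standard normal vector. Conditioning on it leaves a standard normal distribution on an affine subspace and determines the next point. After $k$ repetitions, $x_0,\dots,x_k$ are fixed, and $f$ is a fixed function plus a standard normal element, for $\|\cdot\|_{\mathcal H}$, of

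$$V_k=\{Pe^{-x^Tx}\mid\deg P\le2k+2,\ P\text{ has double zeros at }x_0,\dots,x_{k-1}\}.$$

Denote this conditional probability by $\Pr_k$.

Call a set $K$ *$r$-thin in the unit direction $v$* if

$$x,x'\in K,\quad x-x'=\theta w,\quad\|w-v\|\le1/4\quad\Longrightarrow\quad|\theta|\le8r.$$

The first lemma shows that the minimizer is unlikely to lie in a thin set if it can still be moved across that set.

**Lemma 5.1.** *Let $K$ be a Borel set and $r,\eta>0$. Suppose that for each $z\in K$ there are a unit vector $v$ and $h\in V_k$ such that $K$ is $r$-thin in the direction $v$ and*

$$\eta\max\{\|h\|_{\mathcal H},\|h\|_{C^2}\}\le\tfrac1{12},\qquad\|\nabla h(x)-v\|\le\tfrac1{12}\quad(\|x-z\|\le\eta).\tag{5.3}$$

*Then $\Pr_k(\Omega,\ x^*\in K)\le Cr/\eta$.*

*Proof.* Partition $\mathbf R^n$ into congruent cubes of diameter $\eta$. For a cube $D$ meeting $K$, choose $z\in D\cap K$ and the corresponding $v,h$. Write $f=\tilde f+\theta h$, where $\theta$ is centered normal with variance $\|h\|_{\mathcal H}^{-2}$ and is independent of $\tilde f$. Let $\pi$ be its density. For fixed $\tilde f$, define

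$$J=\{\theta\mid\Omega\text{ holds},\ x^*\in D\cap K\},\qquad J'=\{\theta\mid\Omega'\text{ holds},\ \operatorname{dist}(x^*,D)\le2\eta\}.$$

By Lemma 4.1 and thinness, $J$ has diameter at most $8r$.

Let $\theta_0\in J$ and $|\theta-\theta_0|\le\eta$. By (5.3), $\Omega'$ holds at $\theta$. By strong convexity, the minimizer moves by at most $\frac{13}{12}\cdot\frac65\eta\le2\eta$. Hence $\theta\in J'$.

Consider the interval of length $\eta$ that starts at $\theta_0$ and points toward zero, in either direction if $\theta_0=0$. On it, $\theta^2\le\theta_0^2+\eta^2$, so $\pi(\theta)\ge\pi(\theta_0)/2$. Thus $\int_{J'}\pi\ge\eta\,\pi(\theta_0)/2$ for every $\theta_0\in J$, and

$$\int_J\pi\le\frac{16r}\eta\int_{J'}\pi.$$

Integrate over $\tilde f$ and sum over the cubes. Each point is within $2\eta$ of at most $C$ cubes, which gives the result. □

Now fix an integer $1\le m\le n$ and a number $t>1$. Put $r_k=\exp(-at^k)$ for $k\ge-1$. Points with negative indices are ignored throughout. Let

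$$A_k=\text{the affine hull of }\{x_i\mid k-m<i\le k\}.$$

Let $\phi_k(z)$ be a Borel function of $x_0,\dots,x_k,z$ such that $\phi_k(z)\le\operatorname{dist}(z,A_k)$. Define

$$K_k=\{z\mid\|z\|\le1,\ \ \phi_i(z)\ge r_i\ (0\le i<k),\ \ \phi_k(z)<r_k\}.$$

For $z\in K_k$ and $0\le i<k$, there is an affine function $\ell_i$, depending on $z$, with

$$\ell_i=0\text{ on }A_i,\qquad\ell_i(z)=1,\qquad\|\nabla\ell_i\|\le1/r_i.\tag{5.4}$$

**Lemma 5.2.** *Let $\beta>0$. Suppose that, for every $a>0$, every $k$, all points $x_0,\dots,x_k$ and every $z\in K_k$, there are a unit vector $v$, a polynomial $Q$ of degree at most two, and a list $\mathcal I$ of at most $2k$ indices from $\{0,\dots,k-1\}$, with repetitions allowed, such that*

*(a) $|Q(z)|\le r_k$, $\ \|\nabla Q(z)-v\|\le r_k/r_{k-1}$, and $\|\nabla^2Q\|\le2/r_{k-1}$;*

*(b) $Q\prod_{i\in\mathcal I}\ell_i$ has double zeros at $x_0,\dots,x_{k-1}$;*

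*(c) $t^{k-1}+\sum_{i\in\mathcal I}t^i\le(1-2\beta)t^k$;*

*(d) $K_k$ is $r_k$-thin in the direction $v$.*

*Then, for every randomized method and almost surely on $\Omega$, there is $a<\infty$ such that*

$$\|x_k-x^*\|\ge\exp(-at^k)\qquad(k\ge0).\tag{5.5}$$

*Proof.* We apply Lemma 5.1 with $K=K_k$, $r=r_k$, $\eta=r_k^{1-\beta}$, and

$$h=QR,\qquad R(x)=e^{z^Tz-x^Tx}\prod_{i\in\mathcal I}\ell_i(x).$$

By (b), $h\in V_k$. By (c),

$$\frac\eta{r_{k-1}}\le\frac\eta{r_{k-1}\prod_{i\in\mathcal I}r_i}\le r_k^\beta.\tag{5.6}$$

Since $\|z\|\le1$, we have $|Q|_1\le C/r_{k-1}$ and $|\ell_i|_1\le C/r_i$. Thus (5.2) and (5.6) bound the first expression in (5.3) by $\exp(C(k+1)^2-\beta at^k)$. This is at most $1/12$ for all $k$ when $a$ is large.

For large $a$, the numbers $(k+1)r_k^\beta$ are also uniformly small. On the ball $\|x-z\|\le\eta$, each $\ell_i$ is within $r_k^\beta$ of one. Together with (a), this gives

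$$|R-1|\le C(k+1)r_k^\beta,\quad\|\nabla R\|\le\frac{C(k+1)}{r_{k-1}},\quad\|\nabla Q-v\|\le3r_k^\beta,\quad|Q|\le3\eta.$$

Hence $\|\nabla h-v\|\le C(k+1)r_k^\beta\le1/12$ on the ball.

Lemma 5.1 now gives $\Pr(\Omega,\ x^*\in K_k)\le Cr_k^\beta$. If $\Omega$ holds and $x^*$ belongs to no $K_k$, then $\|x_k-x^*\|\ge\phi_k(x^*)\ge r_k$ for every $k$. The probability that $\Omega$ holds and (5.5) fails is therefore at most $C\sum_k\exp(-\beta at^k)$. This tends to zero as $a\to\infty$. □

We first obtain a bound for every dimension. Let $\omega(n)$ be the root $t>1$ of $t^{n-1}(t-1)=2$.

**Theorem 5.3.** *Let $n\ge2$ and $t>\omega(n)$. For every randomized method applied to (5.1), almost surely on $\Omega$, inequality (5.5) holds for some $a$. In particular, $\rho_n\le\omega(n)$.*

*Proof.* Take $m=n$ and $\phi_k(z)=\operatorname{dist}(z,A_k)$. Let $v$ be a unit normal to a hyperplane containing $A_k$, and put $\ell(x)=v^T(x-x_k)$. Since $|\ell|<r_k$ on $K_k$, condition (d) holds.

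Set $Q=\ell\,\ell_{k-1}$, or $Q=\ell$ when $k=0$. Condition (a) follows from (5.4). Let $\mathcal I$ consist of the nonnegative numbers $k-jn$ and $k-1-jn$, $j\ge1$. For $k\ge1$,

$$Q\prod_{i\in\mathcal I}\ell_i=(\ell\,\ell_{k-n}\ell_{k-2n}\cdots)(\ell_{k-1}\ell_{k-1-n}\ell_{k-1-2n}\cdots).$$

Each bracket vanishes at all of $x_0,\dots,x_{k-1}$, which proves (b). Finally,

$$t^{k-1}+\sum_{i\in\mathcal I}t^i\le\frac{t^{-1}+t^{-n}}{1-t^{-n}}\,t^k.$$

The fraction is below one exactly when $t^{n-1}(t-1)>2$. This gives (c), and Lemma 5.2 applies.

By Fubini's theorem, some fixed $f$ satisfying both assumptions has property (5.5) for almost every seed. Hence $\rho_n\le t$. □

Theorems 3.4 and 5.3 prove (1.4).

The constant two in (1.4) comes from the two factors $\ell_{k-n}$ and $\ell_{k-1-n}$ spent on the second most recent window. We can drop one of them if $Q$ itself vanishes on that window. This imposes about $n$ linear conditions on $Q$. Shortening the window by a multiple of $\sqrt n$ supplies enough free coefficients. The next lemma makes this count uniform over all positions of the points.

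**Lemma 5.4.** *Let $U\subset N$ be subspaces of $\mathbf R^n$ with $\dim U\ge p\ge1$. Let $\mathcal S$ be a subspace of codimension at most $m$ in the space of symmetric matrices with range in $N$, equipped with the Frobenius norm. For $v\in\mathbf R^n$, define $T_v:\mathcal S\to N$ by $T_vS=Sv$. Then, for some unit vector $v\in U$, at least $\dim N-4m/p$ singular values of $T_v$ are at least $1/2$.*

*Proof.* Let $E_1,\dots,E_l$, $l\le m$, be an orthonormal basis of the orthogonal complement of $\mathcal S$ in that matrix space. The sum of $\sum_j\|E_jv\|^2$ over an orthonormal basis of $U$ is at most $\sum_j\|E_j\|_F^2\le m$. Some basis vector $v$ therefore satisfies $\sum_j\|E_jv\|^2\le m/p$.

On the full matrix space, the adjoint of $S\mapsto Sv$ is $y\mapsto(yv^T+vy^T)/2$. Hence, on $N$,

$$T_vT_v^*=\tfrac12(I+vv^T)-\sum_j(E_jv)(E_jv)^T.$$

The last sum is positive semidefinite with trace at most $m/p$. At most $4m/p$ of its eigenvalues exceed $1/4$. On the span of its other eigenvectors, the quadratic form of $T_vT_v^*$ is at least $\frac14\|\cdot\|^2$. □

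Write $\sigma_j$ for the $j$th largest singular value, taken to be zero beyond the rank. We use Weyl's inequality [19],

$$\sigma_{i+j-1}(T+T')\le\sigma_i(T)+\sigma_j(T').\tag{5.7}$$

**Theorem 5.5.** *Let $n\ge50$ and $t=\tau(n-7\sqrt n)$. For every randomized method applied to (5.1), almost surely on $\Omega$, inequality (5.5) holds for some $a$. In particular, $\rho_n\le\tau(n-7\sqrt n)$.*

*Proof.* Put $p=\lceil\sqrt{2n}\,\rceil$ and $m=n-4p-2$. For $n\ge50$,

$$m>n-4\sqrt{2n}-6\ge n-7\sqrt n+2>2,\qquad4m/p\le2p.\tag{5.8}$$

Let $N_k$ be the orthogonal complement of the linear space $A_k-x_k$. Then $\dim N_k\ge n-m+1=4p+3$. Let $\mathcal S_k$ consist of the symmetric matrices $S$ with range in $N_k$ such that

$$(x_i-x_k)^TS(x_i-x_k)=0\qquad(k-2m<i\le k-m).\tag{5.9}$$

Let $T^k_y:\mathcal S_k\to N_k$ be the map $S\mapsto Sy$, and define

$$\phi_k(z)=\sigma_{p+2}(T^k_{z-x_k}).$$

This function is semialgebraic in the points, hence Borel. Each $S\in\mathcal S_k$ annihilates $A_k-x_k$, so $\phi_k(z)\le\operatorname{dist}(z,A_k)$. We verify the conditions of Lemma 5.2 at $z\in K_k$.

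*Choice of $v$.* Suppose $k\ge1$. Let $W\subset N_{k-1}$ be spanned by the first $p+2$ left singular vectors of $T^{k-1}_{z-x_{k-1}}$. Put

$$U=W\cap\{z-x_{k-1},\ x_k-x_{k-1}\}^\perp.$$

Then $\dim U\ge p$. Also $U\subset N_k$, because $A_k$ lies in the affine hull of $A_{k-1}$ and $x_k$. For $k=0$, take $U=N_0=\mathbf R^n$. In both cases, Lemma 5.4 and (5.8) give a unit vector $v\in U$ with

$$\sigma_{2p+3}(T^k_v)\ge1/2.\tag{5.10}$$

*Condition (d).* If $\|w-v\|\le1/4$, then $\|T^k_w-T^k_v\|\le1/4$, so $\sigma_{2p+3}(T_w^k)\ge1/4$. If $x,x'\in K_k$ and $x-x'=\theta w$, then (5.7) gives

$$|\theta|/4\le\sigma_{2p+3}(T^k_{x-x_k}-T^k_{x'-x_k})\le\phi_k(x)+\phi_k(x')<2r_k.$$

*Condition (a).* For $k=0$, take $Q(x)=v^T(x-z)$. For $k\ge1$, we have $v\in W$ and $\phi_{k-1}(z)\ge r_{k-1}$. There is therefore $S\in\mathcal S_{k-1}$ with $S(z-x_{k-1})=v$ and $\|S\|_F\le1/r_{k-1}$. Set

$$Q(x)=\tfrac12(x-x_{k-1})^TS(x-x_{k-1}).$$

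Then $\nabla Q(z)=v$ and $\|\nabla^2Q\|\le1/r_{k-1}$. Also $Q(z)=0$, because $v\perp z-x_{k-1}$.

*Condition (b).* Let $\mathcal I$ contain $k-1-m$ once and each $k-1-jm$, $j\ge2$, twice, omitting negative indices. The earlier points fall into three groups.

- For $k-1-m<i\le k-1$, the point $x_i$ is a double zero of $Q$.
- For $k-1-2m<i\le k-1-m$, both $Q$ and $\ell_{k-1-m}$ vanish at $x_i$, by (5.9) and (5.4).
- Every older point is a zero of one of the squared factors.

*Condition (c).* Put $u=t^{-m}$. Then

$$t^{k-1}+\sum_{i\in\mathcal I}t^i\le t^{k-1}\left(1+u\,\frac{1+u}{1-u}\right).$$

By (1.3) and (5.8), $u\le(t-1)/t^2$. Thus $1+u<t$ and $1-u>1/t$. The expression in parentheses is therefore less than $1+ut^2\le t$, which proves (c) for some $\beta>0$.

Lemma 5.2 and Fubini's theorem complete the proof. □

## 6. Comparison of the Orders

Put $u=\tau(\nu)-1$, so that $\nu\log(1+u)=\log(1/u)$. As $\nu\to\infty$, we have $u\to0$ and $\nu u\sim\log(1/u)$. Taking logarithms gives $\log(1/u)=\log\nu-\log\log\nu+o(1)$. Since $\nu u^2\to0$,

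$$\tau(\nu)=1+\frac{\log\nu-\log\log\nu+o(1)}\nu.\tag{6.1}$$

From (3.5) and $\tau(n-d)\ge\tau(n)$ we first obtain $d_n=O(\sqrt n)$. Then (6.1) gives $d_n\sim\sqrt{2n/\log_2n}$.

In the limit of high accuracy, raising the order from $\tau(n)$ to $\rho_n$ saves the fraction $1-\log\tau(n)/\log\rho_n$ of the evaluations.

**Theorem 6.1.** *As $n\to\infty$, both $\rho_n$ and $\rho_n^g$ equal*

$$1+\frac{\log n-\log\log n+o(1)}n.$$

*Moreover,*

$$(1+o(1))\sqrt{\frac2{n\log_2n}}\ \le\ 1-\frac{\log\tau(n)}{\log\rho_n}\ \le\ \frac7{\sqrt n},\tag{6.2}$$

*where the upper bound holds for every $n\ge50$.*

*Proof.* Theorems 3.4 and 5.5 give $\tau(n)\le\rho_n^g\le\rho_n\le\tau(n-7\sqrt n)$. The first assertion follows from (6.1).

The function $\nu\log\tau(\nu)=-\log(\tau(\nu)-1)$ is increasing. Hence $\log\tau(n)/\log\tau(n-7\sqrt n)\ge1-7/\sqrt n$, which proves the upper bound in (6.2).

Differentiating (1.3) gives

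$$\frac d{d\nu}\log\log\tau(\nu)=-\frac1{\nu+\tau(\nu)/(\tau(\nu)-1)}=-\frac{1+o(1)}\nu.$$

Thus $1-\log\tau(n)/\log\tau(n-d_n)\sim d_n/n$, and Theorem 3.4 gives the lower bound. □

Table 1 lists the bounds in a few dimensions. The entries are roots of the defining equations. No numerical experiments were performed.

Table 1: The secant order and bounds on $\rho_n$.

| $n$ | Secant order $\tau(n)$ | $d_n$ | Lower bound $\tau(n-d_n)$ | Upper bound $\omega(n)$ |
|---|---|---|---|---|
| 2 | 1.466 | 1 | 1.618 | 2.000 |
| 3 | 1.380 | 1 | 1.466 | 1.696 |
| 10 | 1.184 | 2 | 1.213 | 1.256 |
| 100 | 1.034 | 5 | 1.036 | 1.040 |

A modified secant condition can thus raise the guaranteed order above the secant order in every dimension. For large $n$, however, no use of function values can guarantee to save a fixed fraction of the evaluations. These conclusions concern the limit of high accuracy on a fixed problem and do not exclude gains at moderate accuracy. Algorithm 3.1 uses dense matrices and is intended to establish an order rather than to serve as a large-scale solver.

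Two questions remain open. The two sides of (6.2) differ by a factor of order $\sqrt{\log n}$. We have also not proved that $\rho_n^g<\rho_n$, so a method using only gradients might match the gain of Algorithm 3.1 by other means.
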